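\documentclass[preprint,amsmath,amssymb,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\PR}{\mathbb{P}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Asymptotically Optimal Intermediates for Free Energy Estimates with Guaranteed Error Bars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Intermediate states for free energy calculations are usually chosen to minimize a large-sample approximation of the mean squared error. If the same sample points serve both end states, the resulting intermediate has an infinite barrier where the end state densities cross. Such barriers have been capped by an ad hoc factor $\kappa<2$. We ask which intermediates need the fewest sample points to \emph{guarantee} an accuracy $\eps$ with probability $1-\delta$, whatever the density of states. We assume independent sampling, and that the energy difference can deviate from the free energy difference by more than $2\eps$ in either direction. For each such system we determine the minimal expected number of points, with its exact constant as $\delta\to0$, over all estimators and all adaptively chosen intermediates. The optimum is a single intermediate with a finite barrier, and its cost can be attained without prior knowledge of the system. If $\eps\ll1-K$, where $K$ is the overlap of the end states, the optimal Hamiltonian is the capped one with $\kappa=2/\cosh\eps$, up to an error of order $\eps/(1-K)$ that is uniform over configurations and systems.
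\end{abstract}

\maketitle

\section{Introduction}

Alchemical simulations estimate the free energy difference $\Delta G$ between two end states, with Hamiltonians $H_1(\x)$ and $H_N(\x)$ and densities $p_1(\x)$ and $p_N(\x)$, from sample points drawn in intermediate states. The points are evaluated with the Zwanzig formula \cite{Zwanzig}, the Bennett acceptance ratio (BAR) \cite{Bennett}, or its multistate form (MBAR) \cite{Shirts}. Because sampling dominates the cost, the intermediates should be chosen to need as few points as possible.

Reinhardt and Grubm\"uller \cite{RG} optimized the mean squared error (MSE), to leading order in the number $n$ of points, for the case that each sample set is used towards both adjacent states. For a single intermediate ($N=3$), their correlated variational intermediate (cVI) is
\begin{equation}
H_\kappa(\x)=-\tfrac12\ln\left[p_1(\x)^2+p_N(\x)^2-\kappa\,p_1(\x)p_N(\x)\right]
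\label{eq:kappa}
\end{equation}
with $\kappa=2$, in units of $k_BT$. Its density, proportional to $|p_1-p_N|$, is also the optimum of ratio importance sampling found by Chen and Shao \cite{ChenShao}. The asymptotic variance is $4(1-K)^2/n$, where $K=\int\min(p_1,p_N)$, and it can be reached adaptively \cite{SARIS}. This density has a node on the surface $p_1=p_N$, where $\Delta H=H_N-H_1$ equals $\Delta G$. To stabilize their iteration for $N>3$, Reinhardt and Grubm\"uller removed such nodes by setting $\kappa=1.95$.

Does the node belong to the best intermediate at finite accuracy, and if not, what replaces it? Minimizing the exact MSE cannot answer this. For $N=3$, the estimate $-\ln[\sum_i e^{H_2(\x_i)-H_N(\x_i)}/\sum_i e^{H_2(\x_i)-H_1(\x_i)}]$ lies between the smallest and the largest sampled $\Delta H$. For continuous Hamiltonians, confining the intermediate to $|\Delta H-\Delta G|<\eta$ therefore gives an MSE below $\eta^2$ for every $n$. The infimum is thus zero, and it is approached by sampling only next to the node. Such an intermediate merely returns the value that was built into it. We therefore require an error bar that remains valid when the information used to construct the intermediate is wrong.

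Existing finite-sample results do not cover this problem. Simulations show that variational intermediates can be suboptimal for very small $n$ \cite{RGsmall}. Micaletto \cite{Micaletto} bounds the errors of BAR and MBAR for \emph{given} states, with lower bounds that match up to constants in suitable regimes. His bounds involve the unknown overlaps and, as he notes, do not certify a run. For linearly interpolated Hamiltonians, worst-case orders of the sample number have been studied in detail \cite{Kolmogorov,Guo}.

Here, for independent sampling and under a mild condition on the range of $\Delta H$, we optimize over all intermediates and estimators. We derive the optimal intermediate (Theorem~\ref{th:shape}) and the exact cost for each system in the limit of high confidence (Theorem~\ref{th:cost}). For tolerances $\eps\ll1-K$, the optimum turns out to be Eq.~(\ref{eq:kappa}), with $\kappa$ set by the tolerance alone (Theorem~\ref{th:kappa}).

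Our approach builds on Chernoff's sequential design of experiments \cite{Chernoff}. Its extensions to several or infinitely many correct answers \cite{DegenneKoolen,Poiani} treat finitely many parametric sampling distributions. From Ref.~\cite{DegenneKoolen} we take the idea of opposing each answer by a fixed mixture of alternatives. The stopping rule is a test by betting \cite{WSR}, which has been combined with optimized sampling weights in auditing \cite{Shekhar}. The duality between its growth rate and relative entropy is known from Ref.~\cite{HondaTakemura}.

\section{Theory}

Let $Z_s=\int e^{-H_s}\,d\mu\in(0,\infty)$, $p_s=e^{-H_s}/Z_s$, and $\Delta G=-\ln(Z_N/Z_1)$. Hamiltonians may take the value $+\infty$, and configurations where both $H_1$ and $H_N$ do so are discarded. Following Kong et al.\ \cite{Kong}, we treat the measure $\mu$, i.e., the density of states, as the unknown. None of the above estimators uses it.

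At each step, a \emph{method} chooses any normalizable Hamiltonian $H$, possibly at random and depending on all earlier points, and receives one fresh point from $e^{-H}d\mu/Z$. After an almost surely finite number $T$ of steps it reports a value $C$. The method is \emph{valid} if
\begin{equation}
\PR(|C-\Delta G|\ge\eps)\le\delta\qquad\text{for every }\mu .
\label{eq:valid}
\end{equation}
For a given system, let $n^*(\eps,\delta)$ be the infimum of $\EX T$ over all valid methods, including those tuned to that system. We write $L=\ln(1/\delta)$ and $D=1-K$.

Let $\av{\cdot}$ denote the average over the mixture $m=(p_1+p_N)/2$, and let
\begin{equation}
t=\frac{p_N-p_1}{p_N+p_1}=\tanh\frac{\Delta G-\Delta H}{2},\qquad \av{t}=0,\qquad\av{|t|}=D .
\end{equation}
The density of an intermediate is written as $mq$, with $q\ge0$ and $\av q=1$. Where stated, we assume:
\begin{itemize}
\item[(A)] Both $t>\tanh\eps$ and $t<-\tanh\eps$ occur with positive probability.
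\end{itemize}
Equivalently, $\Delta H-\Delta G$ can exceed $2\eps$ in either direction. Since $\av{\max(\pm t,0)}=D/2$, this holds for every system if $\eps\le D/2$.

For a trial value $C$, define
\begin{equation}
B_+=e^{C+\eps-H_N}-e^{-H_1},\qquad B_-=e^{-H_1}-e^{C-\eps-H_N}.
\end{equation}
For any measure, $|C-\Delta G|<\eps$ holds exactly if both $B_+$ and $B_-$ have positive integrals. From points $\x_i$ drawn with a Hamiltonian $H$, we form the two scores
\begin{equation}
W_\pm=\sum_i\ln\left[1+\gamma_\pm B_\pm(\x_i)\,e^{H(\x_i)}\right],
\label{eq:score}
\end{equation}
where $\gamma_\pm\ge0$. We use these scores only for finite $H$ for which all brackets are positive. If $C$ is wrong, one of the brackets has mean at most one, so one of $e^{W_\pm}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $e^y$ with probability at most $e^{-y}$. Hence $C$ can be reported once both scores have reached $L$.

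With $C=\Delta G+c$, the functions $B_\pm$ are positive multiples of $mb_\pm$, where
\begin{equation}
b_\pm=\tau_\pm\pm t,\qquad\tau_\pm=\tanh\frac{\eps\pm c}{2}.
\end{equation}
The mean increments of the scores are therefore $\av{F(q,\theta_\pm b_\pm)}$, with $\theta_\pm$ proportional to $\gamma_\pm$ and $F(q,v)=q\ln(1+v/q)$. We set $F(0,v)=0$ for $v\ge0$, and $F=-\infty$ wherever else the expression is undefined. We call the smaller of the two means the \emph{rate}. The best rate is
\begin{equation}
I(\eps)=\sup_{|c|\le\eps,\ \theta_\pm\ge0,\ \av q=1}\ \min_\pm\,\av{F(q,\theta_\pm b_\pm)} .
\label{eq:I}
\end{equation}

The function $F$ is concave, homogeneous of degree one, upper semicontinuous, and nondecreasing in both arguments. In particular, $I(\eps)$ is nondecreasing. With $\Phi(g)=g-1-\ln g$,
\begin{equation}
F(q,v)\le q\,\Phi(g)+vg\qquad\text{for all }g>0,
\label{eq:dual}
\end{equation}
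with equality for $g=q/(q+v)$. For $g=1$ this reads $F\le v$.

Put $\tau=\tanh(\eps/2)$ and choose $c=0$, $q=1$, and $\theta_\pm=\tau/(1-\tau^2)$. By concavity in $t$, the rate is at least its value for $t=\pm1$ with equal probabilities. Thus, for every system,
\begin{equation}
I(\eps)\ge-\tfrac12\ln(1-\tau^2)=\ln\cosh(\eps/2)>0 .
\label{eq:worst}
\end{equation}

\subsection{Optimal Intermediate}

Consider first one sign alone, assuming (A) and $|c|<\eps$. Define
\begin{equation}
\Lambda_\pm=\ln\frac{\av{|b_\pm|}+\tau_\pm}{\av{|b_\pm|}-\tau_\pm},\qquad
S(\Lambda)=\Phi\left(\frac{\Lambda}{e^\Lambda-1}\right).
\end{equation}
Omitting the sign, let $g=\Lambda/(e^\Lambda-1)<1$ where $b\ge0$, and $g=\Lambda e^\Lambda/(e^\Lambda-1)>1$ elsewhere. Then $\Phi(g)=S(\Lambda)$ everywhere, and $\av{bg}=0$. By Eq.~(\ref{eq:dual}),
\begin{equation}
\max_{q,\theta}\,\av{F(q,\theta b_\pm)}=S(\Lambda_\pm),
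\label{eq:oneside}
\end{equation}
with the maximum attained at $q=\theta bg/(1-g)$. For one end of the error bar, the optimal density therefore does have a node, located where $\Delta H$ equals that end. Mixing the two one-sided optima with weights proportional to $1/S(\Lambda_\pm)$ gives, by homogeneity and monotonicity of $F$,
\begin{equation}
I(\eps)\ge\left[S(\Lambda_+)^{-1}+S(\Lambda_-)^{-1}\right]^{-1}.
\label{eq:mix}
\end{equation}

To treat both ends together, fix $\lambda>0$ and weights $\pi_\pm\ge0$ with sum one. A sign with zero weight is omitted from all vectors and sums. For $v=(v_+,v_-)\ne0$, we maximize $\sum_\pm\pi_\pm F(q,v_\pm)-\lambda q$ over the number $q$. The derivative vanishes if
\begin{equation}
\sum_\pm\pi_\pm\Phi(g_\pm)=\lambda,\qquad g_\pm=\frac{q}{q+v_\pm}.
\label{eq:Q}
\end{equation}
On $q>\max(0,-v_\pm)$, the left-hand side falls from $\infty$ to $0$ with slope $-\sum\pi_\pm v_\pm^2/[q(q+v_\pm)^2]<0$. Hence there is a unique maximizer $q=Q(v)$. It is positive, smooth, and homogeneous of degree one. The maximum $h(v)$ satisfies
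\begin{equation}
h(v)=\sum_\pm\pi_\pm v_\pm g_\pm,\qquad\frac{\partial h}{\partial v_\pm}=\pi_\pm g_\pm .
\label{eq:h}
\end{equation}
For $v=0$ we have $Q=h=0$, and we set $g_\pm=1$.

Now assume (A). Appendix A shows that $I=I(\eps)$ is finite, right-continuous at $\eps$, and attained. Let $(c,\theta_\pm,q)$ be a maximizer. Since $0<I\le\theta_\pm\tau_\pm$, we have $\theta_\pm>0$ and $|c|<\eps$. For integrable $q'\ge0$ and real $\alpha_\pm,\theta'_\pm$, put
\begin{equation}
v'_\pm=\alpha_\pm+\theta'_\pm b_\pm,\qquad R_\pm=\av{F(q',v'_\pm)-Iq'} .
\label{eq:R}
\end{equation}
Appendix A also provides \emph{strictly positive} multipliers $\pi_\pm$ and $\nu$, with $\pi_++\pi_-=1$, such that
\begin{equation}
\sum_\pm\pi_\pm R_\pm\le\nu\sum_\pm\frac{\alpha_\pm}{\theta_\pm(1-\tau_\pm^2)}
\label{eq:lagrange}
\end{equation}
whenever both $R_\pm$ are finite.

At the maximizer, $\alpha_\pm=0$ and $R_\pm\ge0$, so $R_\pm=0$. Choosing $q'=Q(v')$ with $\lambda=I$ turns the left-hand side of Eq.~(\ref{eq:lagrange}) into $\av{h(v')}$. For $v'_\pm=v_\pm:=\theta_\pm b_\pm$, this forces $\av{h(v)}=0$ and $q=Q(v)$ almost everywhere. Because $b_++b_->0$, the vector $v$ ranges over a compact segment that avoids the origin. We may therefore differentiate $\av{h(v')}$ with respect to $\theta'_\pm$ and $\alpha_\pm$ at this point of equality. Using Eq.~(\ref{eq:h}), and then $qg_\pm+v_\pm g_\pm=q$ and $R_\pm=0$, we obtain
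\begin{gather}
\av{b_\pm g_\pm}=0,\qquad\av{qg_\pm}=1,\qquad\av{q\,\Phi(g_\pm)}=I,\label{eq:self}\\
\pi_+\theta_+(1-\tau_+^2)\av{g_+}=\pi_-\theta_-(1-\tau_-^2)\av{g_-}.\label{eq:center}
\end{gather}
This proves the following.

\begin{theorem}\label{th:shape}
Under (A), the supremum in Eq.~(\ref{eq:I}) is finite and attained. For every maximizer there are weights $\pi_\pm>0$ such that, almost everywhere, $q$ is the unique solution of
\begin{equation}
\pi_+\Phi\left(\frac{q}{q+\theta_+(\tau_++t)}\right)+\pi_-\Phi\left(\frac{q}{q+\theta_-(\tau_--t)}\right)=I ,
\label{eq:opt}
\end{equation}
and Eqs.~(\ref{eq:self}) and (\ref{eq:center}) hold. In particular, $q$ is a smooth, strictly positive function of $t\in[-1,1]$, so the optimal Hamiltonian $H^*=-\ln(mq)$ is finite everywhere.
\end{theorem}

\subsection{Minimal Number of Sample Points}

Next, we show that no other estimator or sequence of intermediates improves on the rate $I$. The argument uses alternative systems that are hard to detect from every intermediate at once.

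Assume only $I<\infty$, and fix any $|c|\le\eps$. We claim that there are weights $\pi_\pm\ge0$ with sum one and, for the signs of positive weight, functions $g_\pm(\x)>0$ with
\begin{equation}
\sum_\pm\pi_\pm\Phi(g_\pm(\x))\le I\quad\text{for all }\x,\qquad\av{b_\pm g_\pm}\le0 .
\label{eq:cert}
\end{equation}
Indeed, consider Eq.~(\ref{eq:R}) with $\alpha_\pm=0$ and $\theta'_\pm\ge0$. The points of the plane lying below some finite pair $(R_+,R_-)$ form a convex cone. By Eq.~(\ref{eq:I}), it misses the open positive quadrant, so a separating line gives weights with $\sum\pi_\pm R_\pm\le0$. Set $\theta'=0$ for a sign of zero weight and insert $q'=Q(v')$. By Eq.~(\ref{eq:h}), for every $\theta'\ge0$ some $g$ obeying the first condition in Eq.~(\ref{eq:cert}) has $\sum\theta'_\pm\pi_\pm\av{b_\pm g_\pm}\le0$.

The functions obeying that condition form a closed, bounded, convex subset of $L^2(m\,d\mu)$. Its image under $g\mapsto(\pi_\pm\av{b_\pm g_\pm})$ is therefore compact and convex. If the image missed the closed negative quadrant, some $\theta'\ge0$ would have a positive scalar product with all of it, which we have just excluded. This proves the claim.

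Now take a valid method with $\EX T<\infty$. Divide $(\Delta G-\eps,\Delta G+\eps)$ into $k$ equal cells, and let $A_j$ be the event that $C$ falls into cell $j$, with probability $P_j$. Apply Eq.~(\ref{eq:cert}) at the midpoint of the cell with tolerance $\eps+\eps/k$, assuming that $I_k=I(\eps+\eps/k)$ is finite. The functions $\ln g_\pm$ are bounded, so the method can be run on the measures $g_\pm\mu$. For these, every report in the cell is wrong. Hence $\EX[1_{A_j}e^{-\ell_\pm}]\le\delta$, where
\begin{equation}
\ell_\pm=\sum_{i\le T}\left[\ln\EX_i g_\pm-\ln g_\pm(\x_i)\right]
\end{equation}
is the log-likelihood ratio of the data, and $\EX_i$ averages over the intermediate used at step $i$.

Let $\bar g=\sum\pi_\pm g_\pm$. From $\ln y\le y-1$ and Eq.~(\ref{eq:cert}),
\begin{equation}
\sum_\pm\pi_\pm\ell_\pm\le I_kT+Y_j,\qquad Y_j=\sum_{i\le T}\left[\EX_i\bar g-\bar g(\x_i)\right].
\end{equation}
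By convexity, $\EX[1_{A_j}e^{-I_kT-Y_j}]\le\delta$, and Jensen's inequality gives
\begin{equation}
\EX\left[1_{A_j}(I_kT+Y_j)\right]\ge P_j\ln(P_j/\delta).
\label{eq:cell}
\end{equation}
Also by convexity, $\Phi(\bar g)\le I_k$, which confines $\bar g$ to $[1-\sqrt{2I_k},\,1+\sqrt{2I_k}+I_k]$. The stopped martingale $Y_j$ thus has $\EX Y_j^2\le w^2\EX T$, with $w=\sqrt{2I_k}+I_k/2$. The Cauchy--Schwarz inequality gives $\sum_j\EX[1_{A_j}Y_j]\le w\sqrt{k\EX T}$. Summing Eq.~(\ref{eq:cell}) over the cells and using $\sum_jP_j\ge1-\delta$, we find, for $(k+1)\delta\le1$,
\begin{equation}
I_k\EX T+\left(\sqrt{2I_k}+\tfrac12I_k\right)\sqrt{k\EX T}\ \ge\ (1-\delta)\ln\frac{1-\delta}{k\delta}.
\label{eq:lower}
\end{equation}
Let $\delta\to0$ and then $k\to\infty$. Under (A), right-continuity yields $\liminf n^*/L\ge1/I(\eps)$. Appendix B constructs a matching method, which completes the proof of the second result.

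\begin{theorem}\label{th:cost}
For every system satisfying (A),
\begin{equation}
\lim_{\delta\to0}\frac{n^*(\eps,\delta)}{\ln(1/\delta)}=\frac1{I(\eps)} .
\end{equation}
There is one valid method, depending only on $\eps$ and $\delta$, that attains this limit on every such system.
\end{theorem}

\subsection{The Factor $\kappa$}

We now solve Eqs.~(\ref{eq:self})--(\ref{eq:opt}) when $\beta=\eps/D$ is below a small absolute constant, in which case (A) holds. We write $x\simeq y$ for $x=y\,[1+O(\beta)]$. All implied constants are absolute. With $z_\pm=\theta_\pm b_\pm/q$, we have $g_\pm=1/(1+z_\pm)$. Note that $\Phi(g_\pm)=z_\pm^2/2+O(|z_\pm|^3)$ for small $z_\pm$, and $\Phi(g_\pm)\ge z_\pm^2/2$ for $z_\pm\le0$.

Firstly, for $\kappa=2/\cosh\eps=2(1-\tau^2)/(1+\tau^2)$, Eq.~(\ref{eq:kappa}) corresponds to
\begin{equation}
q_\kappa=\frac{\sqrt{\tau^2+t^2}}{\rho},\qquad D\le\rho=\av{\sqrt{\tau^2+t^2}}\le D+\tau .
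\end{equation}
Take $c=0$ and $\theta_\pm=\tau/\rho^2$, and put $\sigma=\tau/\rho\simeq\beta/2$. Then $|z_\pm|\le\sqrt2\,\sigma$, $\av{q_\kappa z_\pm}=\sigma^2$, and $|\av{q_\kappa z_\pm^2}-\sigma^2|\le2\sigma^3$. Expanding the logarithm shows that the rate of $H_\kappa$ is $\simeq\tau^2/(2D^2)$.

Secondly, consider any maximizer. We have $\Lambda_\pm\simeq2\tau_\pm/D$ and $S(\Lambda)=\Lambda^2/8+O(\Lambda^3)$. Equation~(\ref{eq:oneside}) thus gives $I\le[1+O(\beta)]\,\tau_\pm^2/(2D^2)$ for both signs. Since $\tau_++\tau_-\le2\tau$, comparison with $H_\kappa$ shows that
\begin{equation}
I\simeq\frac{\tau^2}{2D^2}\simeq\frac{\beta^2}8,\qquad\tau_\pm\simeq\tau .
\end{equation}

Thirdly, suppose that the weight of one sign is at least $1/7$. For that sign, Eq.~(\ref{eq:opt}) gives $z=O(\beta)$ everywhere, and Eq.~(\ref{eq:self}) gives
\begin{equation}
\theta_\pm\tau_\pm=\av{q(z+g-1)}=\left\langle\frac{qz^2}{1+z}\right\rangle\simeq2I,
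\qquad\text{so}\quad\theta_\pm\simeq\frac{\tau}{D^2}.
\label{eq:theta}
\end{equation}
By symmetry we may assume $\pi_+\ge1/2$, so that this applies to the plus sign. For the minus sign, the Cauchy--Schwarz inequality and Eq.~(\ref{eq:self}) yield
\begin{equation}
\theta_-\av{\max(-b_-,0)}=\av{q\max(-z_-,0)}\le\sqrt{2I}.
\end{equation}
As $\av{\max(-b_-,0)}\simeq D/2$, it follows that $\theta_-\le3\theta_+$. Where $b_-<0$ we have $|b_-|<b_+$, and hence $|z_-|\le3z_+=O(\beta)$. Elsewhere $g_-\le1$. Thus $\av{g_-}\le1+O(\beta)$, while $\av{g_+}\simeq1$, and Eq.~(\ref{eq:center}) gives $\pi_-\ge1/7$. Equation~(\ref{eq:theta}) therefore holds for both signs, and Eq.~(\ref{eq:center}) then gives $\pi_\pm\simeq1/2$.

Finally, Eq.~(\ref{eq:opt}) becomes $z_+^2+z_-^2\simeq4I$. Moreover, $b_+^2+b_-^2\simeq2(\tau^2+t^2)$, because the cross term $2t(\tau_+-\tau_-)$ is $O(\beta\tau|t|)$. Together, these give $q\simeq\sqrt{\tau^2+t^2}/D\simeq q_\kappa$.

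In this regime, the sample number can also be controlled uniformly. Equation~(\ref{eq:lower}) with $k=\lceil L^{1/3}\rceil$ gives $I_k\EX T\ge L-O(L^{2/3})$, where $I_k=\beta^2[1+O(\beta+1/k)]/8$. Conversely, sample from $H_\kappa$ until both scores reach $L+\ln2$. Their increments are $O(\beta)$, so by Eq.~(\ref{eq:hit}) of Appendix B this takes on average at most $8\beta^{-2}L\,[1+O(\beta+L^{-1/2})]$ points. To ensure termination for every other $\mu$, run the method of Appendix B at level $\delta/2$ on an arbitrarily small fraction of the steps, and accept the first report. We have thus shown the following.

\begin{theorem}\label{th:kappa}
There are absolute constants $\beta_0,\delta_0>0$ with the following property. For every system and tolerance with $\beta=\eps/(1-K)\le\beta_0$, every optimal Hamiltonian satisfies
\begin{equation}
H^*(\x)=H_\kappa(\x)+\mathrm{const}+O(\beta),\qquad\kappa=\frac2{\cosh\eps},
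\end{equation}
uniformly in $\x$. If also $\delta\le\delta_0$, then
\begin{equation}
n^*(\eps,\delta)=\frac{8(1-K)^2}{\eps^2}\,L\left[1+O\left(\beta+L^{-1/3}\right)\right].
\label{eq:nstar}
\end{equation}
This cost is attained by a valid method, tuned to the system, that draws all but an arbitrarily small fraction of its points from $H_\kappa$. The implied constants are absolute.
\end{theorem}

\section{Test Systems}

To assess the worst case and the cost of the node, we consider three systems that can be treated analytically. The first is any pair of end states with $K=0$. The second consists of two boxes, with $p_1$ uniform on $[0,1]$ and $p_N$ uniform on $[D,1+D]$, where $0<D<1$. The third consists of two harmonic states, $H_1=x^2/2$ and $H_N=(x-x_0)^2/2$ with $x_0>0$. All three satisfy (A) for every $\eps$.

We compare the optimum with methods that sample only from the fixed cVI Hamiltonian, Eq.~(\ref{eq:kappa}) with $\kappa=2$ and the exact $\Delta G$. These methods may use any estimator. They must obey Eq.~(\ref{eq:valid}), but we allow them to run forever on other systems. The proof of Eq.~(\ref{eq:lower}) does not use termination under the alternatives, so it still applies. All comparisons refer to the limit $\delta\to0$.

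\section{Results}

For $K=0$, Eq.~(\ref{eq:worst}) is an equality. Here $t=\pm1$, and the optimal intermediate is described by its log-odds $u$ for $t=1$. By Eq.~(\ref{eq:self}), the densities $mqg_\pm$ have log-odds $u_\pm=u\mp(\eps\pm c)$, and
\begin{equation}
I=\psi(u_\pm)-\psi(u)-\psi'(u)(u_\pm-u),\qquad\psi(u)=\ln(1+e^u).
\end{equation}
Averaging the two equations such that the linear terms cancel expresses $I$ as the integral of $\psi''$ against a triangular function of base $2\eps$ and height at most $\eps/2$. The function $\psi''$ is even and decreases away from zero. By the rearrangement inequality, the integral is therefore at most $[\psi(\eps)+\psi(-\eps)]/2-\psi(0)=\ln\cosh(\eps/2)$. The worst-case cost is thus asymptotically $L/\ln\cosh(\eps/2)$, or about $8.3\,L$ points for a tolerance of $1\,k_BT$.

For the two boxes, cVI never visits the common region $[D,1]$. Its data are the same as if this region had measure zero, in which case $K=0$. By Eq.~(\ref{eq:lower}), it therefore needs at least $[1-o(1)]\,L/\ln\cosh(\eps/2)$ points. For $\eps\ll D$, this is $(1-K)^{-2}$ times the cost of $H_\kappa$ in Eq.~(\ref{eq:nstar}), i.e., a factor of 100 for $K=0.9$.

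An unbounded loss also occurs for smooth potentials. For the harmonic states, fix $\eps$ and let $x_0\to0$. In both end states, $\Delta H-\Delta G$ is Gaussian with variance $x_0^2$ and mean $\pm x_0^2/2$. For $c=0$, $\av{\max(-b_\pm,0)}$ is at most the probability that $|\Delta H-\Delta G|>\eps$. Hence $\Lambda_\pm\ge[1-o(1)]\,\eps^2/(2x_0^2)$. As $S(\Lambda)\sim\Lambda$ for large $\Lambda$, Eq.~(\ref{eq:mix}) gives
\begin{equation}
I(\eps)\ge[1-o(1)]\,\frac{\eps^2}{4x_0^2}.
\end{equation}

For cVI, $q=|t|/D$. Let $g$ be one except on the set $\{t<-1+\eta\}$, where it takes the constant value above one for which $\av{(\tanh\eps+t)g}=0$. The measure $g\mu$ has free energy difference $\Delta G+2\eps$, so every report that is correct for $\mu$ is wrong for $g\mu$. Each point is at least $1/\av{qg}$ times as likely under $g\mu$ as under $\mu$, and $\av{qg}\to\Gamma=1+(e^{2\eps}-1)/(2D)$ as $\eta\to0$. A correct report within $n$ steps thus has probability at most $\delta\Gamma^n$, and $\EX T\ge[1-o(1)]\,L/\ln\Gamma$. Since $\ln\Gamma\sim\ln(1/x_0)$, the cost of cVI exceeds the optimum by a factor that grows at least like $x_0^{-2}/\ln(1/x_0)$. Here $\beta$ is large, so this comparison concerns the full solution, Eq.~(\ref{eq:opt}), rather than $H_\kappa$.

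\section{Discussion and Conclusion}

We have derived the intermediate that guarantees a prescribed accuracy with the fewest sample points, for independent sampling, under condition (A), and in the limit of high confidence. In this limit, neither additional intermediates nor other estimators reduce the cost. Each end of the error bar, taken alone, favors a density with a node. The two nodes lie at different values of $\Delta H$, and the intermediate that serves both ends has none.

For $\eps\ll1-K$, the leading cost in Eq.~(\ref{eq:nstar}) is what a Gaussian approximation with the variance of Ref.~\cite{ChenShao} would suggest. The boxes show that cVI itself need not achieve it, whereas $H_\kappa$ does so for every system. The regularization of Ref.~\cite{RG}, introduced for numerical reasons, thus has the optimal form. Relative to the mixture of the end states, its barrier height is approximately $\ln(2/\eps)$, and the value $\kappa=1.95$ corresponds to $\eps\approx0.23\,k_BT$. Theorem~\ref{th:kappa} fixes $2-\kappa\approx\eps^2$ only up to a relative error of order $\beta$, so the hyperbolic cosine is one convenient representative.

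Several limitations remain. At a fixed confidence such as 95\,\%, we obtain bounds rather than the exact optimum. Like cVI, $H_\kappa$ contains $\Delta G$. A poor preliminary value can delay or prevent the report, but it cannot invalidate the error bar. The method of Appendix B needs no such value, but it is designed for a simple proof and not for speed. Finally, time-correlated sampling lies outside our model, as do methods that exploit knowledge of $\mu$, such as coordinate mappings with known Jacobians.

\section*{Appendix A: Existence of the optimum and of positive multipliers}

Assume (A). A finite rate requires $q\ge\theta_\pm\max(-b_\pm,0)$. Averaging bounds $\theta_\pm$, uniformly in $c$ and in all tolerances slightly above $\eps$. Since $F(q,\theta_\pm b_\pm)\le2\theta_\pm$, the integrands are uniformly bounded from above, and $I$ is finite.

Take tolerances decreasing to $\eps$, and choices of $(c,\theta_\pm,q)$ whose rates tend to the right-hand limit $I(\eps+)$. Along a subsequence, $c$ and $\theta_\pm$ converge, so that $\theta_\pm b_\pm$ converges uniformly. By the theorem of Koml\'os \cite{Komlos}, every $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. We apply it to the functions $q$. By concavity, upper semicontinuity, and Fatou's lemma, the limit has $\av q\le1$ and rate at least $I(\eps+)$ at tolerance $\eps$. Adding a constant normalizes $q$ without lowering the rate. Hence the supremum is attained, and $I(\eps+)=I(\eps)$.

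Fix a maximizer, and let $\omega$ denote the sum on the right-hand side of Eq.~(\ref{eq:lagrange}). No choice of $(q',\alpha_\pm,\theta'_\pm)$ has $R_+>0$, $R_->0$, and $\omega<0$. Otherwise, add a small multiple $s$ of it to the maximizer. This replaces $\tau_\pm$ by $\tau_\pm+s\alpha_\pm/(\theta_\pm+s\theta'_\pm)$. The tolerance $\sum_\pm\artanh\tau_\pm$ therefore becomes $\eps+s\omega+O(s^2)<\eps$. By concavity and homogeneity, both $R_\pm$ of the sum are positive. After normalization, its rate exceeds $I$, which contradicts the monotonicity of $I(\eps)$.

The points lying below some finite triple $(R_+,R_-,-\omega)$ thus form a convex cone that misses the open positive octant. Separation gives Eq.~(\ref{eq:lagrange}) with $\pi_\pm,\nu\ge0$, not all zero. Insert $q'=1$ and $\theta'_\pm=0$. Large $\alpha_\pm$ show that $\nu>0$, and $\alpha_\pm=-1/2$ then shows that $\pi_++\pi_->0$. We normalize this sum to one.

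Suppose that $\pi_-=0$, and write $v_\pm=\theta_\pm b_\pm$. At the maximizer, $R_+=0$. Inserting $v'=(v_+,0)$ and $q'=Q(v_+)$ shows that $q=Q(v_+)$ almost everywhere, so $q>0$ wherever $v_+\neq0$. It follows that $q+v_->0$ almost everywhere: where $q>0$, because $R_-$ is finite, and where $v_+=0$, because there $v_->0$.

Now take $v'=(v_+,v_--s)$ and $q'=\max(q,2s-v_-)$ with $s>0$. Then $q'+v'_-\ge s$, so $F(q',v'_-)\ge v'_--v_-'^2/s$, and $R_-$ is finite. Furthermore, as $s\to0$,
\begin{equation}
R_+\ge-I\av{q'-q}\ge-2sI\,\av{1_{\{q+v_-<2s\}}}=o(s).
\end{equation}
But Eq.~(\ref{eq:lagrange}) demands $R_+\le-\nu s/[\theta_-(1-\tau_-^2)]$, a contradiction. Hence $\pi_->0$, and likewise $\pi_+>0$.

\section*{Appendix B: Reaching the optimum without prior knowledge}

A \emph{design} consists of a trial value $C$ and positive numbers $\pi_\pm,\lambda,\gamma_\pm$ with $\pi_++\pi_-=1$. It samples from $e^{-H}=Q(\gamma_+B_+,\gamma_-B_-)$ and accumulates the scores of Eq.~(\ref{eq:score}). The pair $(B_+,B_-)$ is an invertible linear image of $(e^{-H_1},e^{-H_N})$. Therefore $e^{-H}$ lies between positive multiples of $e^{-H_1}+e^{-H_N}$ and is normalizable for every system.

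By Eq.~(\ref{eq:Q}), the increments $-\ln g_\pm$ are bounded in modulus by $a=1+\lambda/\min\pi_\pm$. By dominated convergence, the rate is continuous in the parameters. Under (A), Theorem~\ref{th:shape} provides a design of rate $I$, so designs with rational parameters come arbitrarily close to $I$.

Every system, with or without (A), has a rational design of positive rate. Take $|C-\Delta G|<\eps$, $\pi_\pm=1/2$, and $\gamma_\pm=1$. As $\lambda\to0$, Eq.~(\ref{eq:Q}) gives $e^{-H}\sim[(B_+^2+B_-^2)/(4\lambda)]^{1/2}$ uniformly. The variables $B_\pm e^H$ are then $O(\sqrt\lambda)$ and have positive means of order $\sqrt\lambda$. Taking logarithms changes these means only by $O(\lambda)$.

Consider two scores with increments bounded by $a$ and with rate $r>0$. By Hoeffding's inequality, the probability that one of them is below $y$ after $n\ge y/r$ points is at most $2\exp[-(nr-y)^2/(2na^2)]$. Summing over $n$, the mean number of points until both are at least $y$ is at most
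\begin{equation}
\frac yr+O\left(\frac{a\sqrt y}{r^{3/2}}+\frac{a^2}{r^2}\right).
\label{eq:hit}
\end{equation}

Enumerate the rational designs by $j=1,2,\dots$, with increment bounds $a_j$. Let $k$ be the largest integer with $\max(k,a_1,\dots,a_k)\le L^{1/8}$, or $k=1$ if there is none. Then $k\to\infty$ as $\delta\to0$. The method is as follows.
\begin{enumerate}
\item Draw $\lceil\sqrt L\rceil$ points from each of the first $k$ designs. Select the design with the largest empirical rate, and discard these points.
\item In round $i=1,2,\dots$, draw $k$ points from the selected design. Draw one more from design $j$, where $2^{j-1}$ is the largest power of two dividing $i$.
\item As soon as both scores of some design $j$, computed from its own points, are at least $L+j\ln2$, report its trial value.
\end{enumerate}
By Ville's inequality, the error probability is at most $\sum_j2^{-j}\delta=\delta$. Every design is sampled infinitely often unless the method stops, so it stops almost surely on every system.

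Now assume (A). Fix $0<\eta<I/3$ and a design $j_0$ with rate above $I-\eta$. For small $\delta$, we have $j_0\le k$. The first step costs $o(L)$ points. By Hoeffding's inequality, all its empirical means are accurate to within $\eta$, except with probability at most $4k\exp(-\eta^2L^{1/4}/2)$.

If they are accurate, the selected design has rate at least $I-3\eta$. By Eq.~(\ref{eq:hit}), the remaining mean cost is then at most $(1+1/k)L/(I-3\eta)+o(L)$. Otherwise, design $j_0$ still receives one point in every $2^{j_0}$ rounds, so the conditional mean cost is $O(kL)$. This case contributes $o(1)$ to $\EX T$. As $\eta$ is arbitrary, $\limsup_{\delta\to0}\EX T/L\le1/I$.

\end{document}
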